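# Sharper Bounds for Ticketed Learning–Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *ticketed learning–unlearning scheme*, introduced by Ghazi et al. (2023), a learner keeps a short central string and hands a short ticket to each training example. From the tickets of the examples being deleted, it must reproduce the predictor that retraining would give. The main theorem of Ghazi et al. gives tickets of $O(C\log n)$ bits for $n$ examples from a $C$-bit mergeable class. We reduce this to $O(C\log\min\{C,n\}+\log\alpha^{-1}(n))$, where $\alpha^{-1}$ is the inverse-Ackermann function. We also show that no non-trivial class admits space that grows more slowly with $n$.

We then go beyond mergeable classes. Every class $\mathcal H$ of fixed VC-dimension $d$ has a scheme with $\widetilde O(|\mathcal H|^{1-1/d})$-bit tickets, and this exponent is optimal for every $d$, even on realizable data. Linear separators have schemes with polylogarithmic tickets in dimension at most three, and need polynomial space in dimension five and above. This answers the questions of Ghazi et al. about VC classes and, in every dimension except four, about linear separators.

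## 1 Introduction

A user who has contributed data to a model may later withdraw it. Exact machine unlearning (Cao and Yang, 2015) asks that the model then become the one that training without this data would have produced. Retraining achieves this, but requires keeping the whole dataset.

Ghazi et al. (2023) proposed spreading the necessary memory among the users. In their *ticketed learning–unlearning (TiLU)* model, each user receives a ticket during training and returns it when asking for deletion. They gave schemes with small tickets for *mergeable* classes, in which datasets have short summaries that can be combined. They left three questions about the model:

- Does bounded VC-dimension suffice for small tickets, in particular for linear separators?
- Can the dependence on the number of examples always be made sub-polylogarithmic?
- Can their super-constant lower bound be made quantitative?

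All three are instances of the question studied here:

> *How large must tickets be, in terms of the concept class and the number of examples?*

### 1.1 Our Contributions

In Section 3, we improve the scheme for mergeable classes. The number of examples $n$ now costs only an additive $O(\log\alpha^{-1}(n))$ bits (Theorem 5). The main step is that every mergeable class automatically has small compression sets, which Ghazi et al. had treated as an additional assumption.

In Section 4, we give schemes for classes that need not be mergeable (Theorem 7). One applies to all classes of bounded VC-dimension. The other is a space-efficient scheme for linear separators in $\mathbb R^3$, built on a ticketed scheme for planar linear programming.

In Section 5, we prove lower bounds (Theorem 11). They show that our bound for VC classes has the right exponent, that linear separators in $\mathbb R^5$ have no space-efficient scheme, and that the term $\log\alpha^{-1}(n)$ is necessary. Table 1 summarizes the results.

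| Class | Ghazi et al. (2023) | This paper |
|---|---|---|
| $C$-bit mergeable | $O(C\log n)$ | $O(C\log\min\{C,n\}+\log\alpha^{-1}(n))$ |
| Every class of VC-dimension $d$ | open | $O_d(\lvert\mathcal H\rvert^{1-1/d}\log^2\lvert\mathcal X\rvert+\log\alpha^{-1}(n))$ |
| Some classes of VC-dimension $d\ge2$ | open | $\Omega(\lvert\mathcal H\rvert^{1-1/d}/d)$ |
| Linear separators in $\mathbb R^2$, $\mathbb R^3$ | open | $O(\log^3\lvert\mathcal X\rvert+\log\alpha^{-1}(n))$ |
| Linear separators in $\mathbb R^d$, $d\ge5$ | open | $\Omega(n^{1/8})$ |
| Every non-trivial class | $\omega(1)$ | at least $\log\alpha^{-1}(n)-4$ |

*Table 1: The larger of the central storage and the ticket size, for realizable data over a domain $\mathcal X$.*

### 1.2 Other Related Work

The closest later work is by Cherapanamjeri et al. (2025), who study *realizability testing* under deletions. They obtain tickets of $O(\mathfrak s\log|\mathcal X|\log n)$ bits for classes of star number $\mathfrak s$, by showing that these classes are mergeable. They also prove ticketed lower bounds of $\Omega(\varepsilon n^{1-\varepsilon})$ for a class of VC-dimension $O(1/\varepsilon)$, and of $\Omega(d^{k-1})$ for $k$ deletions and linear separators in $\mathbb R^d$. Their Appendix G adapts these techniques to empirical risk minimization; our comparisons are with the results of their main text.

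From them we borrow the strategy of reading a long secret through the tickets of a few examples. However, testing is trivial when the initial dataset is realizable, so their testing bounds rest on unrealizable data. On realizable data the original predictor stays consistent after every deletion, and no single request is forced to reveal anything. We handle this with a symmetry argument, related to the one Ghazi et al. use for point functions without tickets. Radić et al. (2026) prove memorization lower bounds for particular learning algorithms, also without tickets.

Several of our tools come from other areas. Orders with few alternations are due to Chazelle and Welzl (1989), and Alon (2022) used them for adjacency labels. Large convex subsets of planar Minkowski sums were constructed by Bílka et al. (2010). Ackermannian bounds for Dickson's lemma are due to McAloon (1984) and Figueira et al. (2011).

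## 2 Learning–Unlearning Schemes

Let $\mathcal X$ be a finite domain, let $\mathcal Z=\mathcal X\times\{0,1\}$, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be *non-trivial*, that is, $|\mathcal H|\ge2$. A dataset is a sequence of examples from $\mathcal Z$. A dataset or set of examples is *realizable* if some $h\in\mathcal H$ is consistent with it. Logarithms are in base 2, and we assume $|\mathcal X|\ge2$ and $n\ge3$.

**Definition 1 (TiLU scheme; Ghazi et al., 2023).** A TiLU scheme for $\mathcal H$ with space complexity $(C_s,C_t)$ is a pair of deterministic algorithms that behave as follows on every realizable dataset $S=(z_i)$ of at most $n$ examples.

- $\mathsf{Learn}(S)$ outputs a predictor $h\in\mathcal H$ consistent with $S$, a string $\mathsf{aux}\in\{0,1\}^{C_s}$, and a ticket $t_i\in\{0,1\}^{C_t}$ for each $z_i$.
- For any index set $I$, $\mathsf{Unlearn}$ receives $\mathsf{aux}$ and the *request* $\{(z_i,t_i):i\in I\}$. It outputs the predictor of $\mathsf{Learn}(S\setminus S_I)$, where $S\setminus S_I$ is the subsequence of surviving examples.

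The scheme is *space-efficient* if $C_s,C_t\le\mathrm{poly}(\log n,\log|\mathcal Z|,\log|\mathcal H|)$.

A request is an unordered multiset, as in the lower bound of Ghazi et al. This convention matters only for Theorem 11(c). We make no claims about running time.

Let $A_1(t)=2t$, $A_r(1)=2$ and $A_{r+1}(t)=A_r(A_{r+1}(t-1))$. Then $A_2(t)=2^t$, and $A_r(t)$ is non-decreasing in both arguments. Let $\alpha^{-1}(n)$ be the least $t$ with $n\le A_t(t)$.

**Theorem 2 (Count-to-zero; Ghazi et al., 2023, Section 4.1).** *A group of at most $n$ users can be given tickets of $O(\log\alpha^{-1}(n))$ bits such that any non-empty sub-multiset of the tickets determines whether it comes from the entire group. The size of the group need not be known to the decoder.*

We call these *CtZ tickets*. A *set scheme* is a TiLU scheme that is only required to handle the realizable subsets of $\mathcal Z$, listed in a fixed order.

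**Lemma 3.** *A set scheme with space complexity $(C_s,C_t)$ yields a TiLU scheme with space complexity $(\lceil\log|\mathcal H|\rceil,\ C_s+C_t+O(\log\alpha^{-1}(n)))$.*

*Proof.* Run the set scheme on the distinct examples of $S$, and store its predictor centrally. Give each copy of $z$ the set scheme's central string, the ticket of $z$, and a CtZ ticket for the group of all copies of $z$. On an empty request, return the stored predictor. Otherwise, the CtZ tickets identify the examples with no surviving copy, and we pass these to the set scheme. ∎

Sets have at most $|\mathcal Z|$ elements. Hence any space-efficient scheme can be converted to one using $\mathrm{poly}(\log|\mathcal Z|,\log|\mathcal H|)+O(\log\alpha^{-1}(n))$ bits, which answers the second question of the introduction.

## 3 Mergeable Concept Classes

**Definition 4 (Ghazi et al., 2023).** $\mathcal H$ is *$C$-bit mergeable* if there are maps $\mathsf{Encode}:\mathcal Z^*\to\{0,1\}^C$, $\mathsf{Decode}:\{0,1\}^C\to\mathcal H$ and $\mathsf{Merge}$ such that:

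- $\mathsf{Encode}$ is permutation-invariant;
- $\mathsf{Decode}(\mathsf{Encode}(S))$ is consistent with $S$ whenever $S$ is realizable;
- $\mathsf{Encode}(S_1S_2)=\mathsf{Merge}(\mathsf{Encode}(S_1),\mathsf{Encode}(S_2))$ whenever the concatenation $S_1S_2$ is realizable.

**Theorem 5.** *For $C\ge2$, every $C$-bit mergeable class $\mathcal H$ has a TiLU scheme with*
$$C_s=\lceil\log|\mathcal H|\rceil,\qquad C_t=O\big(C\log\min\{C,n\}+\log\alpha^{-1}(n)\big).$$

This is optimal up to the logarithmic factor in the first term. Thresholds on $2^C-1$ points are $C$-bit mergeable, and each of the $2^C$ thresholds is forced by at most two examples. Answering the empty request therefore needs $C_s\ge C$. Together with Theorem 11(c), this gives $\max\{C_s,C_t\}=\Omega(C+\log\alpha^{-1}(n))$.

### 3.1 Mergeability Implies Compressibility

**Lemma 6.** *If $\mathcal H$ is $C$-bit mergeable, then each realizable set $A\subseteq\mathcal Z$ can be given a code $e(A)\in\{0,1\}^C$ such that:*

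*(a) $\mathsf{Decode}(e(A))$ is consistent with $A$.*

*(b) $e(A\cup B)=\mathsf{Merge}(e(A),e(B))$ whenever $A\cup B$ is realizable, even if $A$ and $B$ overlap.*

*(c) If $B\subseteq A'\subseteq A$ and $e(B)=e(A)$, then $e(A')=e(A)$.*

*(d) Some $B\subseteq A$ has $e(B)=e(A)$ and $|B|\le C$.*

*Proof.* Let $\omega=(2^C)!$. For a realizable dataset $S$, let $e(S)$ be the encoding of $\omega$ concatenated copies of $S$. Then (a) holds, and by permutation invariance $e(S_1S_2)=\mathsf{Merge}(e(S_1),e(S_2))$.

Fix a realizable example $z$, and let $x_j$ be the encoding of $j$ copies of $z$. Since $x_{j+1}=\mathsf{Merge}(x_j,x_1)$, this sequence is periodic from some index at most $2^C$, with period at most $2^C$. Thus $x_{2\omega}=x_\omega$, that is, $e(zz)=e(z)$. Merging with the rest of a dataset shows that removing a duplicate never changes $e$. So $e$ depends only on the underlying set, which gives (b).

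For (c), $e(A')=\mathsf{Merge}(e(A'),e(B))=\mathsf{Merge}(e(A'),e(A))=e(A)$.

For (d), take an inclusion-minimal $B\subseteq A$ with $e(B)=e(A)$. Suppose two distinct subsets $B_1,B_2\subseteq B$ have the same code, say with $z\in B_1\setminus B_2$. Merging each with $B\setminus\{z\}$ gives $e(B)=e(B\setminus\{z\})$, a contradiction. Hence $2^{|B|}\le2^C$. ∎

### 3.2 From Compressibility to a TiLU Scheme

Ghazi et al. give two constructions: a tree of encodings over the dataset, and a peeling of the dataset into compression sets. Lemma 6 lets us peel first and then build one small tree for each layer.

*Proof of Theorem 5.* The predictor for $S$ is $\mathsf{Decode}(e(S))$, and $\mathsf{aux}$ stores it.

**Learn.** Call $e(\{z\})$ the *type* of $z$. Let $R$ contain one representative of each type occurring in $S$, so $|R|\le\min\{n,2^C\}$. Set $R_1=R$. Given $R_j$, choose $B_j\subseteq R_j$ by Lemma 6(d) and set $R_{j+1}=R_j\setminus B_j$. Stop at the first empty $B_j$.

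Place each non-empty $B_j$ at the leaves of a balanced binary tree. The *record* of $z\in B_j$ contains:

- $j$, $|B_j|$, and the position of $z$ in $B_j$;
- the code $e(R_{j+1})$;
- for each non-root node on the path to $z$, the code of the set of leaves under its sibling.

Representatives in no layer have a blank record. Since $j\le2^C$ and $|B_j|\le\min\{C,n\}$, a record has $O(C\log\min\{C,n\})$ bits. Each example receives the record of its representative and a CtZ ticket for the group of examples of its type.

**Unlearn.** Let $D\subseteq R$ be the representatives of the types with no survivor. The CtZ tickets tell us which of the submitted records belong to $D$. By Lemma 6(b), adding to a subset of $S$ an example of $S$ whose type is already present does not change the code. So the survivors and $R\setminus D$ each have the same code as their union, and it suffices to decode $e(R\setminus D)$.

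Let $\ell$ be the least index with $B_\ell\cap D=\emptyset$. It exists because the last layer is empty, and it can be read from the records. Since $B_\ell\subseteq R_\ell\setminus D\subseteq R_\ell$, Lemma 6(c) gives $e(R_\ell\setminus D)=e(R_\ell)$. If $\ell=1$, we return the stored predictor. Otherwise, write
$$R\setminus D=(B_1\setminus D)\cup\dots\cup(B_{\ell-1}\setminus D)\cup(R_\ell\setminus D).$$
The code of the last set appears in the record of any member of $B_{\ell-1}\cap D$. For $j<\ell$, the set $B_j\setminus D$ is the union of the leaf sets of the maximal subtrees that avoid $D$. The sibling of each such subtree contains a member of $D$, whose record holds the subtree's code. Merging all these codes gives $e(R\setminus D)$. ∎

## 4 Schemes Beyond Mergeable Classes

For finite $\mathcal X\subset\mathbb R^d$, the *linear separators* on $\mathcal X$ are the functions $x\mapsto\mathbb 1\{\langle w,(x,1)\rangle>0\}$ with $w\in\mathbb R^{d+1}$.

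**Theorem 7.** *There are TiLU schemes with $C_s=\lceil\log|\mathcal H|\rceil$ for:*

*(a) every class of VC-dimension $d\ge1$, with $C_t=O_d(|\mathcal H|^{1-1/d}\log^2|\mathcal X|+\log\alpha^{-1}(n))$;*

*(b) linear separators on any finite $\mathcal X\subset\mathbb R^d$ with $d\le3$, with $C_t=O(\log^3|\mathcal X|+\log\alpha^{-1}(n))$.*

In particular, every class of VC-dimension 1 has a space-efficient scheme. By Lemma 3, it suffices to construct set schemes. Throughout this section, $S$ is a set and $D\subseteq S$ is the deleted subset.

### 4.1 Classes of Bounded VC-Dimension

An order $h_1,\dots,h_{|\mathcal H|}$ of $\mathcal H$ has *$s$ alternations* if, for each $x$, there are at most $s$ indices $i$ with $h_i(x)\ne h_{i+1}(x)$.

**Lemma 8 (Chazelle and Welzl, 1989; Haussler, 1995).** *A class of VC-dimension $d\ge2$ has an order with $O_d(|\mathcal H|^{1-1/d})$ alternations.*

This is the theorem on spanning paths of low crossing number, in the form used by Alon, Moran and Yehudayoff (2016).

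For $d=1$, two alternations suffice. Fix $h_0\in\mathcal H$. Any two of the sets $\{h:h(x)\ne h_0(x)\}$ are nested or disjoint, since otherwise two points are shattered. A family of nested or disjoint sets can be ordered so that all its members are intervals.

Since $\log|\mathcal H|=O(d\log|\mathcal X|)$ by the Sauer–Shelah lemma, Theorem 7(a) follows from the next lemma.

**Lemma 9.** *If $\mathcal H$ has an order with $s$ alternations, then it has a set scheme with $C_s=\lceil\log|\mathcal H|\rceil$ and $C_t=O(s\log|\mathcal H|\cdot\log(|\mathcal H||\mathcal X|))$.*

*Proof.* The predictor is the first consistent concept, and $\mathsf{aux}$ stores it. Place the concepts, in order, at the leaves of a balanced binary tree. We say that an example $z$:

- *splits* a node $v$ if some but not all concepts under $v$ mislabel $z$;
- *covers* $v$ if all concepts under $v$ mislabel $z$, and either $v$ is the root or $z$ splits the parent of $v$;
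- *touches* $v$ if it splits or covers $v$.

An example splits at most $s$ nodes per level, so it touches $O(s\log|\mathcal H|)$ nodes. If it touches a node, it touches all ancestors of that node.

For a set $A$ of examples, let $c_A(v)$ count the members of $A$ that cover $v$. Define $\phi_A(v)=\infty$ if $c_A(v)>0$. Otherwise, $\phi_A(v)$ is the index of $v$ if $v$ is a leaf, and the minimum of $\phi_A$ over its children if not. A concept mislabels $z$ exactly when $z$ covers a node on the path to its leaf. Hence $\phi_A(\text{root})$ is the index of the first concept consistent with $A$.

**Learn.** For each node $v$ touched by $z$, the ticket of $z$ holds $c_S(v)$ and the values of $\phi_S$ at the children of $v$.

**Unlearn.** If no member of $D$ touches $v$, then no count in the subtree of $v$ changes, so $\phi_{S\setminus D}(v)=\phi_S(v)$. If this is the case at the root, return the stored predictor. Otherwise, evaluate $\phi_{S\setminus D}$ bottom-up on the nodes touched by $D$. At each of them we know $c_{S\setminus D}(v)=c_S(v)-c_D(v)$, and the values at untouched children are in the tickets. ∎

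### 4.2 Planar Linear Programming

Fix a closed triangle $\Delta$, a line $\ell_0$ disjoint from it, and a finite family $\mathcal L$ of at least two closed halfplanes. Assume *general position*: among $\ell_0$, the side lines of $\Delta$, and the boundaries $\partial p$ for $p\in\mathcal L$, no two are parallel and no three are concurrent.

For $T\subseteq\mathcal L$, let $P(T)=\Delta\cap\bigcap_{p\in T}p$. Let $\mathrm{opt}(T)$ be the point of $P(T)$ nearest to $\ell_0$, or $\bot$ if $P(T)$ is empty.

**Lemma 10.** *Every $S\subseteq\mathcal L$ can be given a central string of $O(\log|\mathcal L|)$ bits and tickets of $O(\log^2|\mathcal L|)$ bits such that, for each $D\subseteq S$, the value $\mathrm{opt}(S\setminus D)$ can be computed from $D$, its tickets, and the central string. Here $P(S)$ may be empty.*

A line meets the boundary of a convex polygon at most twice. As a result, all deletions within a set $E$ together expose only $O(|E|)$ new constraints. We use this to write each constraint on the tickets of at most two others without overloading any ticket. The proof is in Appendix A.

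### 4.3 From Planar Linear Programming to Linear Separators

We fix the last two weights by a binary search, following the idea Ghazi et al. use for thresholds. The first two weights are then found by Lemma 10.

*Proof of Theorem 7(b).* We may assume $d=3$. For $z=(x,y)$, let
$$K_z=\{w\in\mathbb R^4:(2y-1)\langle w,(x,1)\rangle>0\},\qquad K(A)=\bigcap_{z\in A}K_z .$$
Since $\mathcal X$ is finite, $A$ is realizable exactly when $K(A)\ne\emptyset$. The projection $K'(A)$ of $K(A)$ to the last two coordinates is an open convex cone.

**Choosing a slice.** For each $h\in\mathcal H$, pick a unit vector in $K'(\{(x,h(x)):x\in\mathcal X\})$. List the distinct vectors in circular order as $\theta_0,\dots,\theta_{m-1}$, so that $m\le|\mathcal H|\le(|\mathcal X|+1)^4$. For realizable $A$, the set $J(A)=\{j:\theta_j\in K'(A)\}$ is a non-empty cyclic interval. Let $j(A)=0$ if $0\in J(A)$. Otherwise $J(A)$ is an interval of positive integers, and we let $j(A)$ be its unique member divisible by the highest power of two.

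Call $j\in\{0,\dots,m-1\}$ a *candidate* if it is $0$, or is obtained by rounding $j(S)$ up or down to a multiple of some power of two. There are $O(\log|\mathcal X|)$ candidates.

We claim that $j(A)$ is a candidate for every $A\subseteq S$. Suppose $j(A)\neq0$, and let $2^i$ be the highest power of two dividing it. Round $j(S)$ towards $j(A)$ to a multiple of $2^i$. Since $j(S)\in J(S)\subseteq J(A)$, the result lies in $J(A)$. By uniqueness it equals $j(A)$.

**Solving within a slice.** Fix $j$. The set $K_z^j=\{v\in\mathbb R^2:(v,\theta_j)\in K_z\}$ is an open halfplane, the whole plane, or empty. For every $A\subseteq\mathcal Z$ with $j\in J(A)$, pick a witness point in $\bigcap_{z\in A}K_z^j$. Choose a triangle $\Delta_j$ containing all witnesses.

For each $z$, choose a closed halfplane $p_z^j$ that is disjoint from the compact set $\Delta_j\setminus K_z^j$ and has all witnesses lying in $K_z^j$ in its interior. Both conditions survive small perturbations of $p_z^j$, so we may assume general position. None of these choices depends on $S$. The value
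$$\mathrm{opt}_j(A):=\mathrm{opt}(\{p_z^j:z\in A\})$$
differs from $\bot$ exactly when $j\in J(A)$, and in that case $(\mathrm{opt}_j(A),\theta_j)\in K(A)$.

**The scheme.** The predictor for a set $A$ has weights $(\mathrm{opt}_{j(A)}(A),\theta_{j(A)})$. $\mathsf{Learn}$ stores $j(S)$ and applies Lemma 10 once for each candidate, using $O(\log^3|\mathcal X|)$ bits in all. $\mathsf{Unlearn}$ computes $\mathrm{opt}_j(S\setminus D)$ for every candidate $j$. Among the candidates with an answer other than $\bot$, it takes $0$ if possible, and otherwise the one divisible by the highest power of two. By the claim, this is $j(S\setminus D)$. ∎

## 5 Lower Bounds

All bounds in this section use only realizable datasets. They hold however the learner chooses among consistent predictors.

**Theorem 11.** *Write $c=\max\{C_s,C_t\}$.*

*(a) For every $d\ge2$, there are arbitrarily large classes $\mathcal H$ of VC-dimension $d$, with $|\mathcal X|\le2|\mathcal H|$, for which every TiLU scheme with $n\ge|\mathcal X|$ has $c=\Omega(|\mathcal H|^{1-1/d}/d)$.*

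*(b) For every $d\ge5$ and all large $n$, there is $M=O(n^{9/4})$ such that every TiLU scheme for linear separators on the grid $[M]^d$ has $c=\Omega(n^{1/8})$.*

*(c) Every TiLU scheme for a non-trivial class has $c\ge\log\alpha^{-1}(n)-4$.*

Parts (a) and (b) follow from one combinatorial lemma (Section 5.1), which we apply in Sections 5.2 and 5.3. Part (c) is proved in Section 5.4.

### 5.1 Lower Bounds from Duels

We hide two secrets in the data and arrange for the same survivors to arise from two different datasets. Whichever predictor the learner chooses for these survivors, it reveals something about one of the secrets.

**Definition 12 (Duel).** An *$(N,k)$-duel* for $\mathcal H$ consists of sets of examples $Q(u,v)$ for $u,v\in[N]$ and $G(U,V)$ for $U,V\subseteq[N]$, such that:

1. Each of the sets $Q(u,*)=\bigcup_vQ(u,v)$ and $Q(*,v)=\bigcup_uQ(u,v)$ has at most $k$ elements.
2. $Q(u,*)\cup G(U,V)$ is realizable if $u\in U$, and $Q(*,v)\cup G(U,V)$ is realizable if $v\in V$.
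3. $Q(u,v)\cup G(U,V)\cup G(U',V')$ is not realizable if $u\in U\setminus U'$ and $v\in V'\setminus V$.

**Lemma 13.** *Suppose $\mathcal H$ has an $(N,k)$-duel with $4\mid N$, and $n\ge k+\max_{U,V}|G(U,V)|$. Then every TiLU scheme for $\mathcal H$ satisfies*
$$C_s+kC_t\ge N/4-\log(2N).$$

*Proof.* Let $h$ be consistent with $Q(u,v)$. Say that $h$ is a *right certificate* at $(u,v)$ if it is inconsistent with every $G(U,V)$ having $u\in U$ and $v\notin V$. Say that it is a *left certificate* if it is inconsistent with every $G(U,V)$ having $u\notin U$ and $v\in V$. By condition 3, it is at least one of the two.

Fix an order on $\mathcal Z$. Write $Q\circ G$ for the dataset that lists $Q$ in this order and then $G$ in this order.

Fix $U$ and $V$ of size $N/2$. For $(u,v)\in U\times V$, let $h_{uv}$ be the predictor learned on $Q(u,v)\circ G(U,V)$. At least half of these pairs give certificates of the same side. Suppose it is the right side; the other case is symmetric. Then for some $u\in U$, there are at least $N/4$ values $v\in V$ for which $h_{uv}$ is a right certificate at $(u,v)$.

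Run $\mathsf{Learn}$ on $Q(u,*)\circ G(U,V)$, which is realizable by condition 2. Associate to $(U,V)$ the *message* consisting of the side, $u$, $U$, $\mathsf{aux}$, and the at most $k$ tickets of $Q(u,*)$.

From the message alone we can, for every $v\in[N]$, run $\mathsf{Unlearn}$ on the request $Q(u,*)\setminus Q(u,v)$. The output is the predictor learned on $Q(u,v)\circ G(U,V)$. Let $Y$ be the set of $v$ for which it is a right certificate at $(u,v)$. Then $|Y|\ge N/4$. Also $Y\subseteq V$, because $u\in U$ and every output is consistent with $G(U,V)$.

Let $B=\binom N{N/2}$. At most $2^{-N/4}B$ sets of size $N/2$ contain $Y$, so each message comes from at most that many pairs $(U,V)$. There are at most $2NB\cdot2^{C_s+kC_t}$ messages. Therefore
$$B^2\le2NB\cdot2^{C_s+kC_t}\cdot2^{-N/4}B.\qquad∎$$

### 5.2 From Duels to VC Classes

*Proof of Theorem 11(a).* Let $m$ be even, let $N=m^d$, and identify $[N]$ with $[m]^d$. The domain consists of a left part and a right part. Each part has *selector* points $(i,a)\in[d]\times[m]$ and one *private* point for every $u\in[m]^d$.

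The concept $h_u^L$ equals 1 exactly on the left selectors $(1,u_1),\dots,(d,u_d)$ and on the left private point of $u$. Define $h_v^R$ in the same way on the right. Then $|\mathcal H|=2N$ and $|\mathcal X|=2N+2dm\le2|\mathcal H|$.

Only one concept is positive on a given private point, so a shattered set of size at least two contains only selectors. No concept is positive on more than $d$ selectors, and the left selectors $(1,1),\dots,(d,1)$ are shattered. So the VC-dimension is $d$.

Let $Q(u,v)$ give label 0 to every selector on which both $h_u^L$ and $h_v^R$ vanish. Let $G(U,V)$ give label 0 to the left private points outside $U$ and the right private points outside $V$. We check the three conditions.

1. Condition 1 holds with $k=2dm$.
2. Condition 2 is witnessed by $h_u^L$ and $h_v^R$, respectively.
3. The only concepts consistent with $Q(u,v)$ are $h_u^L$ and $h_v^R$. The first is excluded by $G(U',V')$ and the second by $G(U,V)$.

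Lemma 13 gives $(2dm+1)c\ge m^d/4-\log(2m^d)$, and hence $c=\Omega(m^{d-1}/d)$. ∎

Taking $m=2$ and letting $d$ grow gives $c=\Omega(n/\log n)$ for classes with $|\mathcal H|,|\mathcal X|=\Theta(n)$. This is within polylogarithmic factors of storing the whole dataset.

### 5.3 From Duels to Linear Separators

We need many points in convex position that are sums of few summands. The next lemma is a small-integer version of the theorem of Bílka et al. (2010). Its proof uses the point–line grid of Elekes (2002).

**Lemma 14.** *Let $m\ge200$ and $N=m^4$. For $u\in[N]$, there are points $p_u,q_u\in\mathbb Z^2$ with coordinates of absolute value $O(m^{18})$, and affine functions $L_u:\mathbb R^2\to\mathbb R$, with the following properties. Write $f_u=p_u+q_u$ and $\delta=(0,1)$.*

- *There are at most $2m^3$ distinct points $p_u$ and at most $m^3$ distinct points $q_u$.*
- *$L_u(f_u)=0$, and $L_u(f_{u'})\ge2$ for $u'\ne u$.*
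- *$L_u(x+\delta)=L_u(x)+1$ for all $x$.*

*Proof.* Identify $u$ with $(i,a,b)\in[m]\times[m]\times[m^2]$, and set
$$j=ai+b,\qquad s=i+mj,\qquad s'=\frac a{1+ma},\qquad r_u=s+s'.$$
Then $j\le2m^2$ and $r_u\le3m^3$. Since $as=(1+ma)j-b$, we have $ss'=j-b/(1+ma)$. Therefore
$$(r_u,r_u^2)=\big(s,\ s^2+2j\big)+\Big(s',\ s'^2-\frac{2b}{1+ma}\Big).$$
The first summand depends only on $(i,j)$ and the second only on $(a,b)$. Multiply them by $m^{12}$ and round each coordinate down, to get $p_u$ and $q_u$.

Distinct $u,u'$ satisfy $|r_u-r_{u'}|\ge1/(4m^4)$. If their integers $s$ differ, this holds because $0<s'<1/m$. Otherwise they share $(i,j)$, so $a\ne a'$, and the difference is $|a-a'|/((1+ma)(1+ma'))$.

Let $L_u(x)=\langle(-2r_u,1),\,x-f_u\rangle$. Without rounding, $L_u(f_{u'})$ would equal $m^{12}(r_u-r_{u'})^2$. Rounding changes each coordinate of $f_{u'}-f_u$ by less than 2. So for $u'\ne u$,
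$$L_u(f_{u'})\ge\frac{m^4}{16}-4r_u-2\ge\frac{m^4}{16}-12m^3-2\ge2.\qquad∎$$

*Proof of Theorem 11(b).* Let $m$ be the largest even integer with $m^8+3m^3\le n$, and apply Lemma 14. Write points of $\mathbb R^5$ as $(x,x',t)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$.

- $Q(u,v)$ consists of the two points $(2p_u,2p_v,1)$ and $(2q_u,2q_v,-1)$, with label 0.
- $G(U,V)$ contains, for every $(u,v)\in[N]^2$, the point $(f_u\pm\delta,\ f_v\pm\delta,\ 0)$ with label 1. The first sign is $+$ exactly when $u\in U$, and the second exactly when $v\in V$.

Condition 1 holds with $k=3m^3$.

For condition 2, let $u\in U$ and consider the affine function
$$\varphi(x,x',t)=L_u(x)-t\,L_u(2p_u).$$
It vanishes at $(2p_u,x',1)$ for every $x'$. At $(2q_u,x',-1)$ it equals $L_u(2q_u)+L_u(2p_u)=2L_u(f_u)=0$. So $\varphi$ vanishes on $Q(u,*)$.

At a point of $G(U,V)$ indexed by $(u',v)$, it equals $L_u(f_{u'})\pm1$. This is at least 1 if $u'\ne u$. It is exactly 1 if $u'=u$, because $u\in U$. Thus $\mathbb 1\{\varphi>1/2\}$ is consistent with $Q(u,*)\cup G(U,V)$. The case $v\in V$ is symmetric.

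For condition 3, the union contains the positive points $(f_u+\delta,f_v-\delta,0)$ and $(f_u-\delta,f_v+\delta,0)$. Their midpoint $(f_u,f_v,0)$ is also the midpoint of the two negative points of $Q(u,v)$. No linear separator is consistent with all four.

After a translation, all points lie in $[M]^5$ with $M=O(m^{18})=O(n^{9/4})$. For $d>5$, fix the remaining coordinates. Lemma 13 gives $(3m^3+1)c\ge m^4/4-\log(2m^4)$, so $c=\Omega(m)=\Omega(n^{1/8})$. ∎

For fixed $d$, both $\log|\mathcal X|$ and $\log|\mathcal H|$ are $O(\log n)$ here, so no scheme is space-efficient.

### 5.4 Dependence on the Number of Examples

Ghazi et al. reduce this question to one about sequences of pairwise incomparable multisets. We combine their reduction with a length bound of the kind proved by McAloon (1984) and Figueira et al. (2011). Appendix B proves the bound in the form we need.

**Lemma 15.** *For $m\in[n]$, let $x_m\in\mathbb Z_{\ge0}^\sigma$ have coordinate sum $m$, and let $\gamma_m$ be one of $\kappa$ colors. Suppose there are no $m<m'$ with $\gamma_m=\gamma_{m'}$ and $x_m\le x_{m'}$ coordinatewise. Then $n<A_{2\sigma+2}(t)$ for every integer $t\ge\max\{\sigma,\kappa,10\}$.*

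*Proof of Theorem 11(c).* Let $h_0$ be the predictor for the empty dataset, and let $z$ be a realizable example that $h_0$ mislabels. Run $\mathsf{Learn}$ on $m$ copies of $z$. Let $\gamma_m$ be the central string, and let $x_m$ count how often each of the $\sigma=2^{C_t}$ possible tickets is issued.

Suppose $m<m'$, $\gamma_m=\gamma_{m'}$ and $x_m\le x_{m'}$. Then the request that deletes all $m$ copies in the first run is also a valid request in the second. The output must be $h_0$ in the first run and must be consistent with $z$ in the second, which is impossible.

So Lemma 15 applies with $t=2^{c+1}+10\ge2\sigma+2$, and gives $n<A_t(t)$. Hence $\alpha^{-1}(n)\le t\le2^{c+4}$. ∎

## 6 Future Directions

Two gaps remain. We do not know whether linear separators in $\mathbb R^4$ have a space-efficient scheme. We also do not know whether the factor $\log\min\{C,n\}$ in Theorem 5 can be removed.

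Theorem 11(a) and (b) use the requirements that the predictor lie in $\mathcal H$ and that unlearning be exact. It would be interesting to know what survives for improper predictors or approximate unlearning. Extending our schemes to a sequence of requests is also open.

## Appendix A. Missing Proofs from Section 4

*Proof of Lemma 10.* Choose a point of $\Delta$ that lies outside as few members of $S$ as possible. Let $F$ be the set of those members, let $f=|F|$, and let $G=S\setminus F$. Then $P(T)\ne\emptyset$ for every $T\subseteq G$. Let $\Lambda=\{\ell_0\}\cup\{\partial a:a\in F\}$.

**Critical points.** Let $T\subseteq G$ and $\ell\in\Lambda$. If $\ell$ meets $P(T)$, the *$\ell$-critical points* of $T$ are the endpoints of the segment $P(T)\cap\ell$; there are two, by general position. Otherwise, the only $\ell$-critical point is the vertex of $P(T)$ nearest to $\ell$. Let $\mathrm{crit}(T,\ell)$ be the set of members of $T$ whose boundary contains an $\ell$-critical point. We use three facts.

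- **(F1)** $|\mathrm{crit}(T,\ell)|\le2$.
- **(F2)** Let $v$ be $\ell$-critical for $T$. Suppose $T'\subseteq G$ contains every member of $T$ whose boundary passes through $v$, and $v\in P(T')$. Then $v$ is $\ell$-critical for $T'$.
- **(F3)** If $\mathrm{crit}(T,\ell)\subseteq T'\subseteq T$, then $P(T')\cap\ell=P(T)\cap\ell$. If moreover $\ell=\ell_0$, then $\mathrm{opt}(T')=\mathrm{opt}(T)$.

Fact (F1) follows from general position. For (F2), consider the intersection of the constraints of $P(T)$ that are tight at $v$, including sides of $\Delta$. This convex set agrees with $P(T)$ near $v$, so $v$ is an endpoint of its intersection with $\ell$, or its nearest point to $\ell$. The same then holds for its subset $P(T')$, which contains $v$. Fact (F3) follows by applying (F2) to each critical point.

A *site* of $p\in G$ is a point of $\partial p$ that is $\ell$-critical for some $T\subseteq G$ and $\ell\in\Lambda$. A set $E\subseteq G$ *exposes* $p$ if some site of $p$ lies in $P(G\setminus E)$. If $E$ exposes $p$, so does every superset of $E$.

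**Claim 1.** *A set $E$ exposes at most $3|E|+2(f+1)$ members of $G$.*

At most $|E|$ of them lie in $E$. Let $p\in G\setminus E$ have a site $v\in P(G\setminus E)$. Suppose first that $v\in\partial a$ for some $a\in E$. Then $v$ is an endpoint of $\partial a\cap P(G\setminus E)$, and $\partial p$ is the only other boundary through $v$. This accounts for at most $2|E|$ choices of $p$. Otherwise, (F2) with $T'=G\setminus E$ shows that $p\in\mathrm{crit}(G\setminus E,\ell)$ for some $\ell\in\Lambda$. By (F1), this accounts for at most $2(f+1)$ choices.

**Claim 2.** *If $E$ does not expose $p$, then there is a set of at most two members of $G\setminus E$ such that every site of $p$ lies outside one of them.*

Each member of $G\setminus E$ other than $p$ excludes an open ray of $\partial p$, and by assumption these rays cover all sites of $p$. Keep the largest ray in each direction. We call the corresponding halfplanes *guards* of $p$.

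**Learn.** We appoint guards in $\lceil\log|\mathcal L|\rceil$ rounds. Initially all members of $G$ are *pending*. In each round, go through the pending $p$ one at a time. Let $E$ be the set of halfplanes that have already been appointed 12 times in this round. If $E$ does not expose $p$, appoint its guards by Claim 2, and $p$ stops being pending.

Suppose $\mu$ halfplanes are pending at the start of a round. At most $2\mu$ appointments are made, so the final set $E$ has size at most $\mu/6$. This set exposes everything still pending. By Claim 1, at most $\mu/2+2(f+1)$ halfplanes remain pending. After all rounds, at most $1+4(f+1)$ remain. Let $W$ consist of these together with $F$, so that $|W|\le5(f+1)$.

The ticket of $a$ lists the at most $12\lceil\log|\mathcal L|\rceil$ halfplanes that $a$ guards. The central string holds $f$, and also $W$ if $f=0$.

If $f\ge1$, we disperse $W$ among the tickets as in Rabin (1989). Pad $W$ to $f$ blocks of ten names. Regard the blocks as the coefficients of a polynomial of degree less than $f$ over a fixed, sufficiently large field of size $|\mathcal L|^{O(1)}$. Assign distinct field elements to the members of $\mathcal L$, and add to each ticket the value of the polynomial at its owner's element. Any $f$ tickets then determine $W$. The sizes are as claimed.

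**Unlearn.** If $|D|<f$, return $\bot$. This is correct because every point of $\Delta$ lies outside at least $f$ members of $S$. Otherwise, recover $W$, form
$$R=\big(W\cup\{p:\text{some member of }D\text{ guards }p\}\big)\setminus D,$$
and return $\mathrm{opt}(R)$.

**Correctness.** Let $T=G\setminus D$. Any $p\in\mathrm{crit}(T,\ell)$ has a site in $P(T)$. If $p\notin W$, that site lies outside one of the guards of $p$, and this guard must belong to $D$. Hence
$$\mathrm{crit}(T,\ell)\subseteq R\cap G\subseteq T\quad\text{for all }\ell\in\Lambda,\qquad F\setminus D\subseteq R\subseteq S\setminus D.$$
If $P(R)$ is empty, so is $P(S\setminus D)$. Otherwise let $v=\mathrm{opt}(R)$. There are two cases.

- If $v\in\partial a$ for some $a\in F$, then $v\in P(R\cap G)\cap\partial a=P(T)\cap\partial a$ by (F3).
- If not, then no member of $F$ is tight at $v$. So $v$ is a local, and hence global, optimum over $P(R\cap G)$. By (F3), $v=\mathrm{opt}(T)$.

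In both cases $v\in P(T)$. Since $v$ also lies in every member of $F\setminus D$, we have $v\in P(S\setminus D)\subseteq P(R)$. Therefore $v=\mathrm{opt}(S\setminus D)$. ∎

## Appendix B. Missing Proofs from Section 5

*Proof of Lemma 15.* An *$r$-flat* is a set of pairs $(\gamma,x)$ obtained by fixing the color and $\sigma-r$ coordinates of $x$. All pairs are covered by $\kappa$ many $\sigma$-flats, so it suffices to prove the following for $0\le r\le\sigma$.

> If $t\ge\max\{\sigma,10\}$ and $A_{2r+2}(t)\le n$, then the pairs $(\gamma_m,x_m)$ with $t\le m\le A_{2r+2}(t)$ cannot be covered by $t$ many $r$-flats.

**Base case.** A $0$-flat is a single pair. The range contains $2^t-t+1>t$ pairs, and they are distinct because their coordinate sums differ.

**Inductive step.** Let $r\ge1$ and $q=2r$. Define $t_0=t$ and $t_{j+1}=A_q(t_j^3)$. For $y\ge10$ we have $y^3\le2^y\le A_q(y)$, so $t_{j+1}\le A_q(A_q(t_j))$. By induction on $j$, it follows that $t_j\le A_{q+1}(t+2j)$. Since $3t+2\le2^{t-1}\le A_{q+2}(t-1)$,
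$$t_{t+1}\le A_{q+1}(3t+2)\le A_{q+1}(A_{q+2}(t-1))=A_{2r+2}(t).$$

Suppose that $t$ many $r$-flats cover the range. Assign each index in the range to one flat containing its pair, and mark the first index assigned to each flat. At most $t$ indices are marked. So one of the $t+1$ intervals $(t_j,t_{j+1}]$, for $0\le j\le t$, has no marked index.

Let $m$ lie in this interval, and let $m_0\le t_j$ be the marked index of its flat. The two pairs agree in color and in the fixed coordinates, but $x_{m_0}\not\le x_m$. So one of the $r$ free coordinates of $x_m$ is smaller than the same coordinate of $x_{m_0}$, and hence lies in $\{0,\dots,t_j-1\}$.

Fixing that coordinate as well covers the whole interval by at most $t\,r\,t_j\le t_j^3$ many $(r-1)$-flats. The interval contains $[t_j^3,A_{2r}(t_j^3)]$, which contradicts the statement for $r-1$ with $t_j^3$ in place of $t$. ∎
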